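# Best attainable rates for censored multivariate extremes in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the tail copula of a $d$-dimensional vector can be estimated from $n$ componentwise right-censored observations when $d$ grows with $n$. The rate of the directional Kaplan–Meier estimator of Bladt (2026) is set by the number of observations that are extreme in all coordinates, and censoring depletes this number geometrically in $d$. We ask whether this count is the true limit. Under a second-order condition of index $\rho$ and censoring of index $\beta$, it is the limit up to dimension $\sqrt{(\rho/\beta)\log_2 n}$ and not beyond, with a transition window of order $\log\log n$. For unknown margins and unknown dependence among the censoring coordinates, we find the minimax rate up to constants for all $d$ up to order $\log^2n/(\log\log n)^3$. It is attained by a signed combination of directional estimators of lower-dimensional margins. This combination is consistent whenever $d=o(\log^2 n)$, whereas the $d$-dimensional directional samples permit consistency only when $d=o(\log n)$. For independent censoring coordinates we find the minimax rate for every $d\le e^{\sqrt n}$, and it stops deteriorating at $d\asymp\log^2n/\log\log n$.

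## 1 Introduction

Complete records of a catastrophe are rare. When an insurer follows many capped coverages, or a study follows many censored lifetimes, nearly every extreme case is cut short in some coordinate. The probability that all coordinates are large may then have to be estimated at a level that no observation reaches.

Let $X=(X_1,\dots,X_d)$ be observed through $Z_j=X_j\wedge C_j$ and $\delta_j=1\{X_j\le C_j\}$, where the censoring vector $C$ is independent of $X$. The target is the normalized tail copula of $X$. Suppose that its approximation at return level $u$ has bias of order $u^{-\rho}$, and that each censoring coordinate survives to that level with probability about $u^{-\beta}$.

Without censoring, Drees and Huang (1998) found the best attainable rate $n^{-\rho/(1+2\rho)}$ for bivariate tail dependence, and Bücher et al. (2026) study empirical tail dependence functions in high dimensions. For censored univariate extremes see Einmahl et al. (2008), and for multivariate product limits see Dabrowska (1988).

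Bladt (2026) treats censored tail dependence in any fixed dimension. He reduces the data along each ray to a univariate censored sample and applies the Kaplan–Meier estimator; Necir (2026) builds on the same reduction. The stochastic error is of order $1/r_n$, where $r_n^2$ is the expected number of observations above the threshold in every coordinate. For independent censoring coordinates $r_n^2\asymp nu^{-1-d\beta}$, which leads to the rate $n^{-\rho/(1+2\rho+d\beta)}$. Bladt's simulations trace most of the loss of accuracy in higher dimensions to this joint count.

We ask whether the joint count limits all estimators or only those built on the reduction. The answer changes at
$$d_*=\sqrt{(\rho/\beta)\log_2 n}.$$

| Dimension | Minimax risk |
|---|---|
| $d\le d_*+O(\log\log n)$ | $\asymp n^{-\rho/(1+2\rho+d\beta)}$ |
| $d\sim\tau d_*$ with $\tau>1$ | $n^{-(1+o(1))\rho/(\theta d\beta)}$, with an explicit $\theta(\tau)<1$ |
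| $\sqrt{\log n}\ll d\ll\log^2n/(\log\log n)^3$ | $\exp\{-(1+o(1))(\rho\log n/\beta)^{2/3}(2d)^{-1/3}\}$ |
| $\log^2n/\log\log n\le d\le e^{\sqrt n}$, independent censoring coordinates | $\asymp(\log\log n/\log n)^{\rho/\beta}$ |

The reason is that a joint exceedance probability is nearly determined by its lower-dimensional margins, which censoring damages much less. Using margins of order at most $m$ adds an approximation error but permits a higher threshold. We show that balancing these two effects gives the minimax rate.

Two ideas come from theoretical computer science. The first is approximate inclusion–exclusion, due to Linial and Nisan (1990) and sharpened by Kahn et al. (1996). The second is population recovery, where a distribution on binary strings is learned from samples with independently erased bits (Dvir et al., 2012; Moitra and Saks, 2013). For a known erasure probability, De et al. (2017) and Polyanskiy et al. (2017) determine the order of the sample exponent once the dimension is large enough. The last row of the table is the counterpart of their results, and its proof adapts their methods. The first three rows concern smaller dimensions and also hold for dependent censoring of unknown law. Kou et al. (2026) likewise combine low-degree polynomials with moment matching, for learning halfspaces under erasures.

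Section 2 defines the estimator and the model, Section 3 states the results, and Section 4 lists open questions. All proofs are in the Supplementary Material.

## 2 Setup, estimator, and conditions

We observe $n$ independent copies of $(Z_j,\delta_j)_{j\in[d]}$, where $[d]=\{1,\dots,d\}$ and $d\ge2$. Let $\bar F_j$ and $G_j$ be the survival functions of $X_j$ and $C_j$, and put $\psi_j=1/\bar F_j$. The tail copula $R$ is the limit as $u\to\infty$ of
$$R_u(x)=u\,\mathbb P\{\bar F_j(X_j)\le x_j/u,\ j\in[d]\}.$$
Fix $T>1$. As in Bladt (2026), the target is
$$F^\circ(q)=R(q^{-1})/R(\mathbf 1),\qquad q\in K=[1,T]^d,$$
with $q^{-1}$ taken coordinatewise. Our $u$ is his $n/k$.

His reduction attaches to an observation the pair
$$W(q)=\min_j\psi_j(Z_j)/q_j,\qquad \Delta(q)=\max\{\delta_j:\psi_j(Z_j)/q_j=W(q)\}.\tag{1}$$
This is a right-censored observation of $\min_j\psi_j(X_j)/q_j$, with independent censoring time $\min_j\psi_j(C_j)/q_j$. By the *directional samples* we mean these pairs for all $n$ observations and all $q\in K$, computed with the true $\psi_j$.

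### 2.1 Construction of the estimator

The estimator depends on a level $u>1$ and an order $m\in\{2,\dots,d\}$. Define the error of approximate inclusion–exclusion by
$$\varepsilon_{d,m}=\min_{\deg P\le m}\ \max_{w=0,\dots,d}\bigl|P(w)-1\{w=d\}\bigr|.\tag{2}$$
In particular $\varepsilon_{d,d}=0$. Let $P$ solve this linear program, and define weights $b_1,\dots,b_m$ by
$$Q(w):=\frac wd\{P(w)-P(w-1)\}=\sum_{l=1}^m b_l\binom wl\Big/\binom dl .\tag{3}$$
The factor $w/d$ adapts the approximation to rare events: an observation with no exceedance contributes no error.

Split the sample into two parts of size $N=\lfloor n/2\rfloor$. From the first, compute the marginal Kaplan–Meier estimators $\hat{\bar F}_j$ and $\hat G_j$, and the thresholds
$$\hat t_j=\inf\{t:\hat{\bar F}_j(t)\le 1/(uq_j)\}.$$
For nonempty $A\subset[d]$, apply (1) to the second part, using only the coordinates in $A$ and replacing $\psi_j(Z_j)/q_j$ by $Z_j/\hat t_j$. Let $\hat p_A$ be the Kaplan–Meier estimator of this reduced sample, evaluated at $1$. Put
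$$\hat S_l=\binom dl^{-1}\sum_{|A|=l}\min(u\hat p_A,3),\qquad \hat R(q^{-1})=\sum_{l=1}^m b_l\hat S_l.\tag{4}$$
Finally, with $\alpha$ as in Assumption 1 below, let
$$\hat F(q)=\hat R(q^{-1})/\max\{\hat R(\mathbf 1),\alpha\},\tag{5}$$
truncated to $[0,1]$. If a threshold is infinite, set $\hat F(q)=1$.

For $m=d$ the only nonzero weight is $b_d=1$, and (5) is a version of the directional estimator.

### 2.2 Regularity conditions

Fix $\rho,\beta,B>0$, $\alpha\in(0,1)$ and $\kappa\in(0,1]$.

**Assumption 1** (Tail dependence and censoring).

1.1. The vectors $X$ and $C$ are independent and positive, with continuous margins.

1.2. $R(\mathbf 1)\ge\alpha$, and $|R_u(x)-R(x)|\le Bu^{-\rho}$ for all $u\ge2$ and $x\in(0,1]^d$.

1.3. $\mathbb P\{\psi_j(C_j)\ge y,\ j\in A\}\ge(\kappa y^{-\beta})^{|A|}$ for all $A\subset[d]$ and $y\ge1$.

**Remark 1.** Assumption 1.2 makes the usual conditions of asymptotic dependence and second-order convergence uniform in $d$. It accommodates common-shock models $X_j=V\Theta_j$ with $V$ Pareto and the $\Theta_j$ bounded away from zero and infinity. If $C$ is positively upper orthant dependent, for instance if its coordinates are independent, Assumption 1.3 only has to be checked for singletons. A marginal index $\beta$ corresponds to a censored fraction $\beta/(1+\beta)$ in the tail.

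Let $\mathcal P_d$ be the set of laws satisfying Assumption 1, and define
$$\mathfrak R(n,d)=\inf_{\hat F}\ \sup_{\mathcal P_d}\ \sup_{q\in K}\ \mathbb E|\hat F(q)-F^\circ(q)|.$$
Write $\mathfrak R^\perp$ for the same quantity over the subclass in which $C$ has independent coordinates. Write $\mathfrak R^{\rm dir}$ when $\hat F$ may use only the directional samples.

All constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(T,\rho,\beta,B,\alpha,\kappa)$, and $n$ is assumed to exceed such a constant. No constant depends on $d$.

## 3 Main results

### 3.1 Minimax rates

Put
$$a_m=1+2\rho+m\beta,\qquad s_m=n^{-\rho/a_m}.$$
The first result shows that the joint count measures exactly what the reduction retains.

**Theorem 1.** *For all $d\ge2$, $\ \mathfrak R^{\rm dir}(n,d)\asymp s_d$. The same holds over the subclass with independent censoring coordinates.*

The full data can contain more.

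**Theorem 2.** *There is a constant $c_0>0$ such that, for $2\le d\le c_0\log^2n/(\log\log n)^3$,*
$$\mathfrak R(n,d)\asymp\min_{2\le m\le d}\{\varepsilon_{d,m}+s_m\}.\tag{6}$$
*The upper bound holds for all $d\le\log^2n$. It is attained by (5), with a minimizing $m$ and with $u$ a constant multiple of $n^{1/a_m}$.*

When the censoring coordinates are independent, the effective sample sizes of the $\binom dm$ margins of order $m$ add up. Put
$$s_m^\perp=\Bigl\{n\binom dm\Bigr\}^{-\rho/a_m},\qquad s_\infty=\Bigl(\frac{\log\log n}{\log n}\Bigr)^{\rho/\beta},\qquad D_n=\frac{\log^2n}{\log\log n}.$$

**Theorem 3.** *We have*
$$\mathfrak R^\perp(n,d)\asymp\begin{cases}\min_{2\le m\le d}\{\varepsilon_{d,m}+s^\perp_m\},&2\le d\le D_n,\\ s_\infty,&D_n\le d\le e^{\sqrt n}.\end{cases}$$

All three lower bounds remain valid when the margins of $X$ and the law of $C$ are known.

### 3.2 The critical dimension

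In this subsection $d=d_n$ and $n\to\infty$.

**Corollary 1.** *Let $d=o(\log^2n)$.*

*(i) If $d\le d_*+O(\log\log n)$, then $\mathfrak R^{\rm dir}/\mathfrak R$ is bounded.*

*(ii) If $(d-d_*)/\log\log n\to+\infty$, then $\mathfrak R^{\rm dir}/\mathfrak R\to\infty$.*

*(iii) $\mathfrak R\to0$, whereas $\mathfrak R^{\rm dir}\to0$ if and only if $d=o(\log n)$.*

*All three statements also hold with $\mathfrak R^\perp$ in place of $\mathfrak R$.*

Above $d_*$, the problem behaves as if its dimension were a fraction of $d$. Let
$$I(\theta)=\tfrac12\{(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\},\qquad I(1)=\log2.$$

**Corollary 2.** *Let $d_*\le d=o\{\log^2n/(\log\log n)^3\}$, and let $\theta\in(0,1]$ solve $\theta I(\theta)=(d_*/d)^2\log2$. Then*
$$\log\frac1{\mathfrak R}\sim\log\frac1{\mathfrak R^\perp}\sim\frac{\rho\log n}{\beta\,\theta d}.$$
*If $d/d_*\to\infty$, then $\theta d\sim(2d\rho\log n/\beta)^{1/3}$.*

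**Remark 2.** In Corollary 2, suppose that $\liminf d/d_*>1$ and that the $\psi_j(C_j)$ are independent Pareto variables of index $\beta$. At the optimal threshold the expected joint count is at most $nu^{-d\beta}=n^{1-(1+o(1))/\theta}$, which tends to zero. The optimal estimator therefore works at a level that, with high probability, no observation reaches in all coordinates.

## 4 Discussion and outlook

In fixed dimension, the rate of the directional method cannot be improved over $\mathcal P_d$. Its optimality ends early, however. For $\rho=1$, a quarter of each marginal tail censored and $n=10^4$, one has $d_*\approx6.3$. This figure is only indicative, since our constants are not optimized and we make no finite-sample comparison.

We leave three problems open.

*Dependent censoring in larger dimensions.* We do not know the order of $\mathfrak R$ beyond the range of (6), or whether it tends to zero when $d\gg\log^2n$.

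*Adaptation.* Our choices of $m$ and $u$ use the constants in Assumption 1. Practical use requires a data-driven rule for both.

*Uniformity in the direction.* We bound the largest pointwise risk over $K$. The lower bounds also apply to the loss $\sup_q|\hat F(q)-F^\circ(q)|$, but we have not proved matching upper bounds for it.

---

# Supplementary material

## S1 Proofs of the main results

### S1.1 Preliminaries

The first lemma collects facts about (2). Its first three parts use standard arguments from approximation theory.

**Lemma S1.** *In (i)–(iii) let $0\le m<d$, and put $\Gamma_{d,m}=\binom{2d}{d+m+1}/\binom{2d}d$.*

*(i) $\varepsilon_{d,m}$ is the maximum of $\sigma(d)$ over signed measures $\sigma$ on $\{0,\dots,d\}$ that satisfy $\sum_w|\sigma(w)|\le1$ and annihilate all polynomials of degree at most $m$.*

*(ii) $\varepsilon_{d,m}\ge2^{-m-1}$. Moreover, $\varepsilon_{6kl^2,\,kl-1}\ge3^{-k}$ for all integers $k,l\ge1$.*

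*(iii) $\Gamma_{d,m}/(d+1)\le\varepsilon_{d,m}^2\le\Gamma_{d,m}\le\exp\{-2(m+1)^2/(2d+1)\}$.*

*(iv) For $2\le m\le d$ and $w=0,\dots,d$,*
$$|Q(w)-1\{w=d\}|\le2\varepsilon_{d,m}\,w/d,\qquad\sum_l|b_l|\le12^m.$$

*(v) For any $v_2,\dots,v_d\in(0,1]$ there is $m\in\{2,\dots,d\}$ with*
$$\min(\varepsilon_{d,m-1},v_m)\ge\tfrac18\min_{2\le l\le d}(\varepsilon_{d,l}+v_l).$$

*Proof.* (i) This is linear programming duality.

(ii) For the first bound, take in (i) the finite difference of order $m+1$ on the last $m+2$ points, divided by $2^{m+1}$.

Nisan and Szegedy (1994) show that a polynomial approximating the OR of $r$ bits within $1/3$ has degree at least $\sqrt{r/6}$. Hence $\varepsilon_{6l^2,l-1}\ge1/3$. Take the corresponding $\sigma$ from (i). Its $k$-fold convolution has norm at most one, annihilates polynomials of degree less than $kl$, and puts mass at least $3^{-k}$ at $6kl^2$.

(iii) The orthonormal polynomials $\phi_0,\dots,\phi_d$ for counting measure on $\{0,\dots,d\}$ are the discrete Chebyshev polynomials (Szegő, 1975, Section 2.8). With $\Gamma_{d,d}=0$, they satisfy
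$$\phi_l(d)^2=\frac{(2l+1)\,d!^2}{(d+l+1)!\,(d-l)!}=\Gamma_{d,l-1}-\Gamma_{d,l},\qquad 1\le l\le d.$$
The squared $\ell^2$ distance from $1\{w=d\}$ to the polynomials of degree at most $m$ is therefore $\sum_{l>m}\phi_l(d)^2=\Gamma_{d,m}$. Comparing the $\ell^2$ and $\ell^\infty$ norms gives the first two inequalities. For the third, put $x_i=(2i-1)/(2d+1)$ and note that
$$\Gamma_{d,m}=\prod_{i=1}^{m+1}\frac{1-x_i}{1+x_i}\le\exp\Bigl(-2\sum_{i=1}^{m+1}x_i\Bigr).$$

(iv) The first bound follows directly from (2) and (3). Since $\varepsilon_{d,m}\le1/2$, it gives $|Q|\le2$ on $\{0,\dots,d\}$. Thus the polynomial $\sum_lb_lz^l$, which equals $\mathbb EQ(\mathrm{Bin}(d,z))$ for $z\in[0,1]$, is bounded by $2$ on $[0,1]$. The unit disc lies in the ellipse $|z|+|z-1|\le3$. There, Bernstein's growth inequality bounds the polynomial by $2(3+\sqrt8)^m\le2\cdot6^m$. Cauchy's estimate gives $\sum_l|b_l|\le2m6^m\le12^m$.

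(v) Let $m\ge2$ be the smallest index with $\varepsilon_{d,m}\le v_m$. Then $v_m$ is at least half the minimum on the right. If $m>2$, so is $\varepsilon_{d,m-1}$, because it exceeds $v_{m-1}$. If $m=2$, use $\varepsilon_{d,1}\ge1/4\ge v_2/4$. ∎

**Lemma S2.** *Let $\hat{\bar F}$ be the Kaplan–Meier estimator of a continuous survival function $\bar F$, based on $N$ copies of an independently right-censored observation $Z$. Suppose $H=\mathbb P(Z>t)>0$. Then, for $0<\eta\le1$,*
$$\mathbb E\min\Bigl\{1,\Bigl|\log\frac{\hat{\bar F}(t)}{\bar F(t)}\Bigr|\Bigr\}\le\frac3{\sqrt{NH}},\qquad \mathbb P\Bigl\{\sup_{v\le t}\Bigl|\log\frac{\hat{\bar F}(v)}{\bar F(v)}\Bigr|>\eta\Bigr\}\le3\exp\Bigl\{-\frac{NH\eta^2}{16\log(e/H)}\Bigr\}.$$

*Proof.* Let $\Lambda=-\log\bar F$, and let $\hat\Lambda$ be the Nelson–Aalen estimator. Let $Y(v)$ be the number at risk at $v$, and let $Y^+$ count the observations above $t$.

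The risk counts at the failure times in $[0,t]$ are distinct integers exceeding $Y^+$. Since $0\le-\log(1-x)-x\le x^2$ for $0\le x\le1/2$, on $\{Y^+\ge1\}$ we have
$$0\le-\log\hat{\bar F}(v)-\hat\Lambda(v)\le1/Y^+,\qquad v\le t.\tag{S1}$$
On this event, $\hat\Lambda-\Lambda$ agrees on $[0,t]$ with the martingale $M=\hat\Lambda-\int1\{Y>0\}\,d\Lambda$. Its predictable variation is $\int1\{Y>0\}Y^{-1}d\Lambda$ (Andersen et al., 1993, Section IV.1).

A $\mathrm{Bin}(N,p)$ variable $Y$ satisfies $\mathbb E\{1/\max(Y,1)\}\le2/(Np)$. Hence
$$\mathbb EM(t)^2\le\frac2N\int_0^t\frac{d\Lambda(v)}{\mathbb P(Z\ge v)}\le\frac2{NH}.$$
The first expectation in the lemma is therefore at most $\min\{1,\sqrt{2/(NH)}+2/(NH)\}\le3/\sqrt{NH}$.

The second bound is trivial if $NH\eta<4$, so assume otherwise. Outside an event of probability at most $e^{-NH/8}$, we have $Y^+\ge NH/2$. Then (S1) is at most $\eta/2$, and $M$ agrees on $[0,t]$ with $M'=\int1\{Y\ge NH/2\}\,dM$. The jumps of $M'$ are at most $b=2/(NH)$, and its predictable variation is at most $v_0=2\log(1/H)/(NH)$. The martingale Bernstein inequality (van de Geer, 1995, Lemma 2.1) gives
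$$\mathbb P\Bigl(\sup_{[0,t]}|M'|\ge x\Bigr)\le2\exp\{-x^2/(2v_0+2bx)\}.$$
Take $x=\eta/2$. ∎

We next control the estimated margins. Put
$$g=\kappa(4Tu)^{-\beta}.$$
Fix a constant $u_0\ge6$ such that $Bu^{-\rho}\le\alpha/2$ and $g\le1/2$ for $u\ge u_0$. In proving a risk bound of order at least $u^{-\rho}$ we may assume $u\ge u_0$, because the loss is at most one.

Choose $t_j^*$ with $\bar F_j(t_j^*)=1/(3Tu)$. For $0<\eta\le1$, let $\mathcal E$ be the event that $|\log(\hat{\bar F}_j/\bar F_j)|\le\eta$ and $|\log(\hat G_j/G_j)|\le\eta$ on $[0,t_j^*]$ for every $j$. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given the first part of the sample. For a new observation, put $p_A=\mathbb P'(X_j>\hat t_j,\ j\in A)$.

**Lemma S3.** *For $u\ge u_0$,*
$$\mathbb P(\mathcal E^c)\le6d\exp(-cn\eta^2u^{-1-\beta}/\log u).$$
*On $\mathcal E$, for all $q\in K$ and nonempty $A$, we have $\hat t_j\le t_j^*$ and*
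$$|up_{[d]}-R(q^{-1})|\lesssim\eta+u^{-\rho},\qquad\frac\alpha{6T}\le up_A\le3,\qquad\mathbb P(C_j>t_j^*,\ j\in A)\ge g^{|A|}.$$

*Proof.* The last inequality follows from Assumption 1.3 with $y=4Tu$. It gives $\mathbb P(Z_j>t_j^*)\ge g/(3Tu)$, so Lemma S2 and a union bound control $\mathbb P(\mathcal E^c)$.

On $\mathcal E$ we have $\hat{\bar F}_j(t_j^*)<1/(Tu)$, so $\hat t_j\le t_j^*$. Continuity of $\bar F_j$ then gives $e^{-\eta}\le uq_j\bar F_j(\hat t_j)\le e^\eta$. Consequently $up_A\le3$ and
$$e^{-\eta}R_{ue^\eta}(q^{-1})\le up_{[d]}\le e^\eta R_{ue^{-\eta}}(q^{-1}),\qquad up_A\ge R_{eTu}(\mathbf 1)/(eT).$$
Assumption 1.2 completes the proof. ∎

Since $F^\circ\le1$ and $R(\mathbf 1)\ge\alpha$, every estimator of the form (5) satisfies
$$\alpha|\hat F(q)-F^\circ(q)|\le|\hat R(q^{-1})-R(q^{-1})|+|\hat R(\mathbf 1)-R(\mathbf 1)|.\tag{S2}$$
It therefore suffices to bound $\mathbb P(\mathcal E^c)$ and, uniformly in $q$, the error of $\hat R$ on $\mathcal E$.

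Put $\bar a=1+2\rho+3\beta/2$ and $\gamma=\beta/(8\bar a)$. We shall use that
$$u_0\le u\le n^{1/\bar a},\quad d\le\log^2n,\quad\eta=u^{-\rho}n^{-\gamma}\quad\Longrightarrow\quad\mathbb P(\mathcal E^c)\le1/n\le u^{-\rho}.\tag{S3}$$
This follows from Lemma S3, because these conditions give $n\eta^2u^{-1-\beta}\ge n^{2\gamma}$.

All lower bounds come from the following construction.

**Lemma S4.** *Let $2\le m\le d'\le d$, and let $u\ge4$ satisfy $u^{-\rho}\le\varepsilon_{d',m-1}$. Let $C^*$ be a random vector in $[1,\infty)^d$ with continuous margins. Suppose that*
$$4^mnu^{-1-2\rho}\,\omega\le1,\qquad\text{where}\quad\omega=\mathbb P\bigl(\#\{j\le d':C_j^*\ge u/2\}\ge m\bigr).\tag{S4}$$
*Then there are two laws satisfying Assumptions 1.1 and 1.2 with the following properties. They have the same margins of $X$ and the same law of $C$, and $(\psi_j(C_j))_j$ is distributed as $C^*$. Every estimator has expected error $\gtrsim u^{-\rho}$ at $q^*=(T,1,\dots,1)$ under one of them.*

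*For estimators based on the directional samples, the same conclusion holds if (S4) is satisfied with $\omega=\mathbb P\{\min_jC_j^*\ge u/(2T)\}$.*

*Proof.* *Step 1: a perturbation invisible in small margins.* Take a maximizer in Lemma S1(i) for $(d',m-1)$. Spread its mass at $w$ evenly over the vectors in $\{0,1\}^{d'}$ with $w$ ones. The average of $\prod_{j\in A}\xi_j$ over these vectors is a polynomial in $w$ of degree $|A|$. Hence every marginal of the resulting signed measure on fewer than $m$ coordinates vanishes.

Choose $A\subset[d']$ maximizing the absolute mass of $\{\xi_j=1,\ j\in A\}$, and call the maximum $\epsilon$. Push the measure forward to $\{0,1\}^d$ by setting all coordinates outside $A$ to one, and change its sign if necessary. We obtain a signed measure $\sigma$ with $\|\sigma\|_1\le1$ and
$$\sigma(\mathbf 1)=\max_{A'\subset[d]}|\sigma\{\xi_j=1,\ j\in A'\}|=\epsilon\ge\varepsilon_{d',m-1}\ge2^{-m}.\tag{S5}$$
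Its marginal on $S$ vanishes whenever $|S\cap[d']|<m$.

Define
$$\pi_0(\xi)=\frac{|\sigma(\xi)|+|\sigma(\mathbf 1-\xi)|}{2\|\sigma\|_1},\qquad\pi_1=\pi_0+\lambda\sigma,\qquad\lambda=\min\Bigl(\frac12,\frac B{2^{\rho+1}}\Bigr)\frac{u^{-\rho}}\epsilon.$$
Since $|\sigma|\le2\pi_0$ and $\lambda\le1/2$, both $\pi_0$ and $\pi_1$ are probability measures. Both have Bernoulli$(1/2)$ margins.

*Step 2: the two laws.* Let $b=\min\{1/2,\,1-\alpha,\,(T-1)/(T+1)\}$, let $V$ be standard Pareto, and put
$$X_j=V\Theta_j,\qquad\Theta_j=1+b(2\xi_j-1).$$
Under law $i\in\{0,1\}$, given $V$, draw $\xi$ from $\pi_i$ if $V>u$ and from $\pi_0$ otherwise.

Under both laws, every $X_j$ has the same survival function $\bar F$. It is continuous, strictly decreasing on $[1-b,\infty)$, and equal to $1/x$ for $x\ge2$. Define $C_j\ge1-b$ by $1/\bar F(C_j)=C_j^*$, with $C^*$ independent of $(V,\xi)$.

For $x\in(0,1]^d$, put $\mu(\xi)=\min_jx_j\Theta_j\le2$. Under law $i$, for $r\ge2$,
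$$R^{(i)}_r(x)=\int\mu\,d\pi_0+i\lambda\int\min(\mu,r/u)\,d\sigma,\qquad R^{(i)}(x)=\int\mu\,d\pi_i.$$
Each set $\{\mu>s\}$ is empty or of the form appearing in (S5). Therefore
$$|R_r^{(i)}(x)-R^{(i)}(x)|\le\lambda\int_{r/u}^\infty|\sigma\{\mu>s\}|\,ds\le2\lambda\epsilon\,1\{r<2u\}\le Br^{-\rho}.$$
Also $R^{(i)}(\mathbf 1)=1-b+2b\pi_i(\mathbf 1)\in[\alpha,1]$. So Assumption 1.2 holds.

At $x=(q^*)^{-1}$ we have $\mu=\Theta_1/T$, so $R^{(i)}(x)=1/T$ under both laws. The two values of $F^\circ(q^*)$ thus differ by at least $2b\lambda\epsilon/T\gtrsim u^{-\rho}$.

*Step 3: indistinguishability.* Let $S=\{j:C_j\ge V/2\}$. Coordinates outside $S$ are censored whatever the value of $\xi$. Hence an observation is a function of $(V,C,\xi_S)$.

The pair $(V,C)$ has the same distribution under both laws. Given this pair, the two distributions of $\xi_S$ agree unless $V>u$ and $|S\cap[d']|\ge m$. That event has probability at most $\omega/u$, and on it the likelihood ratio is within $2\lambda$ of one. The chi-squared divergence for one observation is therefore at most
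$$4\lambda^2\omega/u\le4^mu^{-1-2\rho}\omega\le1/n.$$
For $n$ observations, the total variation distance is at most $\frac12\sqrt{e-1}<2/3$. Le Cam's two-point inequality gives the claim.

Finally, suppose that $V>u$ and $\min_jC_j^*<u/(2T)$. Then $W(q)=\min_jC_j^*/q_j$ and $\Delta(q)=0$ for every $q\in K$. For the directional samples we may therefore take $S=\varnothing$ on this event and $S=[d]$ elsewhere. The same calculation proves the last assertion. ∎

### S1.2 Proof of Theorem 1

*Upper bound.* Let $\hat p$ be the Kaplan–Meier estimator of the sample (1), evaluated at $u$. Use $\hat R(q^{-1})=\min(u\hat p,3)$ in (5).

The estimand $p=R_u(q^{-1})/u$ satisfies $\alpha/(2T)\le up\le1$, and $\mathbb P\{W(q)>u\}\ge pg^d$. Whenever $up\le3$,
$$|\min(u\hat p,3)-up|\le3\min\{1,|\log(\hat p/p)|\}.\tag{S6}$$
By Lemma S2 and (S2), the risk is $\lesssim u^{-\rho}+\{u/(ng^d)\}^{1/2}$. The choice $u=\kappa^{1/\beta}(4T)^{-1}n^{1/a_d}$ makes the second term at most $u^{-\rho}$, which is of order $s_d$.

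*Lower bound.* Apply the last assertion of Lemma S4 with $m=d'=2$ and independent $C_j^*$ satisfying $\mathbb P(C_j^*\ge y)=y^{-\beta}$. Then Assumption 1.3 holds and $\omega\le(2T/u)^{d\beta}$. Since $\varepsilon_{2,1}\ge1/4$, all hypotheses hold for $u=Ln^{1/a_d}$ with a large constant $L$. ∎

### S1.3 Proof of Theorem 2

*Plan.* Step 1 bounds the risk of (5). Step 2 constructs a dependent censoring law that rarely lets $m$ coordinates survive together. Step 3 matches the two bounds.

*Step 1: the upper bound.* Work on $\mathcal E$, and let $J=\#\{j:X_j>\hat t_j\}$. Put
$$S_l=\binom dl^{-1}\sum_{|A|=l}up_A=u\,\mathbb E'\binom Jl\Big/\binom dl.$$
Then $\sum_lb_lS_l=u\,\mathbb E'Q(J)$. Lemmas S1(iv) and S3 give
$$\Bigl|\sum_lb_lS_l-up_{[d]}\Bigr|\le2\varepsilon_{d,m}\,u\,\mathbb E'J/d\le6\varepsilon_{d,m}.\tag{S7}$$

The reduced sample for $A$ consists of observations of $\min_{j\in A}X_j/\hat t_j$, independently censored by $\min_{j\in A}C_j/\hat t_j$. For $|A|\le m$, each exceeds one with probability at least $\alpha g^m/(6Tu)$. Lemma S2 and (S6) yield $\mathbb E'|\hat S_l-S_l|\lesssim\{u/(ng^m)\}^{1/2}$. Altogether,
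$$\mathbb E'|\hat R(q^{-1})-R(q^{-1})|\lesssim\eta+u^{-\rho}+\varepsilon_{d,m}+12^m\{u/(ng^m)\}^{1/2}.$$

Let $L_0=144(4T)^\beta/\kappa$. The square of the last term equals $L_0^mu^{a_m-2\rho}/n$. It is at most $u^{-2\rho}$ for $u=L_0^{-1/\beta}n^{1/a_m}$. Since $m\ge2$, we have $u\le n^{1/\bar a}$, so we may choose $\eta$ as in (S3). The risk is then $\lesssim\varepsilon_{d,m}+s_m$.

*Step 2: a least favourable censoring law.* Fix $m\in\{2,\dots,d\}$, and put
$$u=4^{1+1/\beta}\max\{\varepsilon_{d,m-1}^{-1/\rho},\ n^{1/a_m},\ d^{1/\beta}\},\qquad g_0=(4/u)^\beta\le1/d.$$
Let $U=[d]$ with probability $g_0^m$. Otherwise let $U$ be a uniformly chosen subset of size $m-1$. Then $\mathbb P(A\subset U)\ge g_0^{|A|}$ for every $A$. Indeed, this probability is at least $d^{-|A|}$ if $|A|<m$, and it equals $g_0^m$ otherwise.

Given $U$, let the variables $2C_j^*/u$ be independent. They are Pareto of index $\beta$ for $j\in U$, and uniform on $(1/2,1)$ for $j\notin U$. All coordinates of $C^*$ exceed $u/4$, and for $y>u/4$,
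$$\mathbb P(C_j^*\ge y,\ j\in A)\ge\min\{(4/u)^\beta,(2/y)^\beta\}^{|A|}\ge y^{-\beta|A|}.$$
Thus Assumption 1.3 holds. With $d'=d$ we have $\omega=g_0^m$, and (S4) follows from the choice of $u$. Lemma S4 gives
$$\mathfrak R\gtrsim\min\{\varepsilon_{d,m-1},\ s_m,\ d^{-\rho/\beta}\}.$$

*Step 3: matching.* Let $\varrho$ be the right side of (6). Step 2 and Lemma S1(v) give $\mathfrak R\gtrsim\min(\varrho,d^{-\rho/\beta})$. It remains to show that $\varrho\lesssim d^{-\rho/\beta}$.

Take $c_0=\beta/(96\rho)$, $m_1=\lfloor\log n/(4\log\log n)\rfloor$ and $m=\min(d,m_1)$. For large $n$ we have $a_m\le2\beta m_1$, so $s_m\le(\log n)^{-2\rho/\beta}$. Either $\varepsilon_{d,m}=0$, or Lemma S1(iii) gives
$$\varepsilon_{d,m}\le\exp\{-(m_1+1)^2/(3d)\}\le(\log n)^{-2\rho/\beta}.$$
Since $d\le\log^2n$, we conclude that $\varrho\le2d^{-\rho/\beta}$. ∎

### S1.4 Proof of Theorem 3

*Plan.* Step 1 averages over margins to reduce the variance. Step 2 gives an estimator whose risk does not depend on $d$. Step 3 proves the lower bounds. We repeatedly use the following consequence of $\binom dm\le(ed/m)^m$:
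$$s_m^\perp\ge s_m\Bigl(\frac m{ed}\Bigr)^{\rho/\beta}\ge\Bigl(n^{-1/m}\frac m{ed}\Bigr)^{\rho/\beta}.\tag{S8}$$

*Step 1: small orders.* Let $d\le D_n$ and $2\le m\le\min\{d,(\gamma/4)\log n\}$, so that $24^m\le n^\gamma$. Take
$$u=(2eL_0)^{-1/\beta}\Bigl\{n\binom dm\Bigr\}^{1/a_m}\le n^{1/a_2}d^{1/\beta}\le n^{1/\bar a},$$
and choose $\eta$ as in (S3). In (4), replace $\hat S_l$ by the average, over the second part of the sample, of
$$u\binom dl^{-1}\sum_{|A|=l}\ \prod_{j\in A}\frac{1\{Z_j>\hat t_j\}}{\hat G_j(\hat t_j)}.$$
If a denominator vanishes, set $\hat F(q)=1$; this does not occur on $\mathcal E$.

On $\mathcal E$, independence of the censoring coordinates and $m\eta\le1$ give
$$|\mathbb E'\hat S_l-S_l|\lesssim m\eta,\qquad\operatorname{Var}'\hat S_l\lesssim\frac un\binom dl^{-2}\sum_{|A|=|A'|=l}g^{-|A\cap A'|}.$$
We have $g^{-|A\cap A'|}\le\sum_{U\subset A}g^{-|U|}1\{U\subset A'\}$. A uniformly chosen $A'$ contains $U$ with probability at most $(l/d)^{|U|}$. Hence
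$$\operatorname{Var}'\hat S_l\lesssim\frac un\Bigl(1+\frac m{dg}\Bigr)^m\le\frac un\Bigl\{2^m+(2e/g)^m\Big/\binom dm\Bigr\}.$$

The weights multiply these errors by at most $12^m$. The bias contribution is $\lesssim m12^m\eta\le u^{-\rho}$. After squaring, the first variance contribution is $288^mu/n\le n^{2\gamma}u/n\le u^{-2\rho}$. The second is at most $u^{-2\rho}$ by the choice of $u$. Together with (S7) and Lemma S3, this proves
$$\mathfrak R^\perp\lesssim\varepsilon_{d,m}+s_m^\perp.$$

*Step 2: a dimension-free bound.* We use Poisson smoothing, introduced by Orlitsky et al. (2016) and applied to erasures by Polyanskiy et al. (2017, Section 5). Put
$$\tau=(1-g)/g\ge1,\qquad\eta=u^{-1-\rho},\qquad\lambda=2\log(\tau/\eta).$$
Let $\Pi$ be Poisson with mean $\lambda$, and define
$$h(k)=(-\tau)^k\,\mathbb P(\Pi\ge k),\qquad f(w)=\mathbb Eh(\mathrm{Bin}(w,g)).$$
Then $|h|\le\mathbb E\tau^\Pi\le e^{\lambda\tau}$. For $|z|<1$, put $\zeta=1/\{1-(1-g)z\}$. Summing the negative binomial series gives
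$$\sum_{w\ge0}f(w)z^w=\zeta\sum_{k\ge0}(1-\zeta)^k\,\mathbb P(\Pi\ge k)=1-(1-\zeta)e^{-\lambda\zeta}.$$
Here $\operatorname{Re}\zeta\ge1/2$ and $|1-\zeta|\le\tau$. Thus $f(0)=1$, and Cauchy's estimate gives $|f(w)|\le\tau e^{-\lambda/2}=\eta$ for $w\ge1$.

For each observation in the second part, consider the indices with $\delta_j=1$ and $Z_j\le\hat t_j$. Retain each of them independently with probability $\min\{1,ge^{-\eta}/\hat G_j(Z_j)\}$. Let $\hat R(q^{-1})$ be $u$ times the sample average of $h$ evaluated at the number retained.

Work on $\mathcal E$ and condition on $X$. Each of the $w$ indices with $X_j\le\hat t_j$ is retained independently, with a probability in $[ge^{-2\eta},g]$. The number retained is therefore distributed as $\mathrm{Bin}(w',g)$ for a random $w'\le w$. If $w\ge1$, then $w'=0$ has probability at most $2\eta$. Consequently,
$$|\mathbb E'\hat R(q^{-1})-up_{[d]}|\le3u\eta=3u^{-\rho},\qquad\operatorname{Var}'\hat R(q^{-1})\le u^2e^{2\lambda\tau}/N.$$

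We have $\lambda\tau\lesssim u^\beta\log u$. Choosing $u^\beta=c\log n/\log\log n$ with a small constant $c$ gives $e^{\lambda\tau}\le n^{1/4}$. For $d\le e^{\sqrt n}$, Lemma S3 gives $\mathbb P(\mathcal E^c)\le1/n$. Hence $\mathfrak R^\perp\lesssim s_\infty$. Averaging $\hat F$ over the auxiliary randomization does not increase the risk.

If $d\le D_n$ and $m>(\gamma/4)\log n$, then (S8) gives $s_m^\perp\gtrsim s_\infty$. Steps 1 and 2 therefore prove both upper bounds.

*Step 3: the lower bounds.* In Lemma S4, take independent $C_j^*$ with $\mathbb P(C_j^*\ge y)=y^{-\beta}$. A union bound gives $\omega\le\binom{d'}m(2/u)^{m\beta}$. The hypotheses hold when $u$ is a large constant times the larger of $\varepsilon_{d',m-1}^{-1/\rho}$ and $\{n\binom{d'}m\}^{1/a_m}$. Therefore
$$\mathfrak R^\perp(n,d)\gtrsim\min\Bigl[\varepsilon_{d',m-1},\ \Bigl\{n\binom{d'}m\Bigr\}^{-\rho/a_m}\Bigr],\qquad2\le m\le d'\le d.\tag{S9}$$
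For $d\le D_n$, take $d'=d$ and apply Lemma S1(v).

For $d\ge D_n$, put
$$k=\Bigl\lfloor\min\Bigl(\frac16,\frac\rho{2\beta}\Bigr)\log\log n\Bigr\rfloor,\qquad l=\Bigl\lfloor\frac{\log n}{\log\log n}\Bigr\rfloor,\qquad m=kl,\qquad d'=6kl^2\le D_n.$$
By Lemma S1(ii), the first term in (S9) is at least $3^{-k}\gtrsim s_\infty$. Since $m\asymp\log n$ and $m/d'=1/(6l)$, inequality (S8) in dimension $d'$ shows that the second term is also $\gtrsim s_\infty$. ∎

## S2 Proofs of the corollaries

Put $\nu=(1+2\rho)/\beta$, so that $s_m=2^{-d_*^2/(m+\nu)}$. Since $\mathfrak R^\perp\le\mathfrak R$, it suffices to bound $\mathfrak R$ from above by Theorem 2, and $\mathfrak R^\perp$ from below by (S9) with $d'=d$.

### S2.1 Proof of Corollary 1

(i) If $d\le d_*-\nu$, then $s_d\le2^{-d}\le\varepsilon_{d,d-1}$. So (S9) with $m=d$ gives $\mathfrak R^\perp\gtrsim s_d$.

Otherwise, $d_*-\nu<d\le d_*+M\log_2d_*$ for some fixed $M>0$. The inequality $d_*^2/y\ge2d_*-y$ gives $s_d\le2^{\nu-d}d_*^{2M}$. Fix an integer $j>4M+1$ and take $m=d-j$. By Lemma S1(iii), for large $n$,
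$$\varepsilon_{d,m-1}^2\ge4^{-d}\binom{2d}j\Big/(d+1)\ge s_d^2.$$
Moreover, $s_m^\perp\gtrsim s_m$ by (S8), and $s_m/s_d\to2^{-j}$. Thus $\mathfrak R^\perp/s_d$ is bounded away from zero, and Theorem 1 gives the claim.

(ii) Passing to subsequences, assume $d/d_*\to\tau\in[1,\infty]$. Suppose first that $\tau<\infty$, and fix $j\ge1$. We have $s_d\ge2^{-d_*}$ and $\binom{2d}d\ge4^d/(2d+1)$. Hence
$$\frac{\varepsilon_{d,d-j}}{s_d}\le(2d+1)^{j/2}\,2^{-(d-d_*)}\to0,\qquad\frac{s_{d-j}}{s_d}\to2^{-j/\tau^2}.$$
It follows that $\limsup\mathfrak R/s_d\lesssim2^{-j/\tau^2}$, and $j$ is arbitrary.

If $\tau=\infty$, take $m=\lceil(d\log n)^{1/3}\rceil$, which is eventually at most $d$. Lemma S1(iii) gives
$$\log(1/\mathfrak R)\gtrsim(\log^2n/d)^{1/3}\to\infty.$$
This is of larger order than $\log(1/s_d)\lesssim(\log n)/d$.

(iii) For $m=\min\{d,\lceil(d\log n)^{1/3}\rceil\}$, both $s_m$ and $\varepsilon_{d,m}$ tend to zero. The statement about $\mathfrak R^{\rm dir}$ follows from Theorem 1. ∎

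### S2.2 Proof of Corollary 2

Lemma S1(iii) and Stirling's formula give, uniformly in $1\le m\le d$,
$$\log(1/\varepsilon_{d,m-1})=dI(m/d)+O(\log d).$$
Put $\ell=dI(\theta)=\rho\log n/(\beta\theta d)$. Since $I(\theta)\asymp\theta^2$ on $[0,1]$, we have $\theta d\asymp(d\log n)^{1/3}\to\infty$ and $\ell\asymp(\log^2n/d)^{1/3}$. The condition on $d$ then gives $\log d=o(\ell)$.

For $m=\lceil\theta d\rceil$, both $\varepsilon_{d,m}$ and $s_m$ are at most $e^{-(1+o(1))\ell}$. For $m=\lfloor\theta d\rfloor$, both $\varepsilon_{d,m-1}$ and, by (S8), $s_m^\perp$ are at least $e^{-(1+o(1))\ell}$. This proves the first claim. The second follows from $I(\theta)\sim\theta^2/2$ as $\theta\to0$. ∎
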